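# Penalizing with residuals in nonparametric regression: two steps, many steps, and the factor three

Claude

*Autonomous unpublished manuscript*

**Abstract.** To select a regressogram when the dependence of the errors is unknown, Caron Parte, Dedecker and Michel build a penalty from the residuals of a pilot model. We determine what this second step does, and what happens when it is repeated. For nested models it returns the pilot. For regular partitions it multiplies the pilot dimension by a bounded factor, given by an explicit variational problem, so it cannot improve the rate of the pilot. Its iterates, however, approach an explicit multiple of the oracle dimension from any diverging pilot, provided the multiplier of the penalty is large enough. Under a fixed design, the usual multiplier 2 works below a critical Hurst index $H_c\approx0.895$, and above it the iterates drift to the largest models. The multiplier 3 gives a limiting loss within 3% of the oracle for every $H\in[1/2,1)$. It is first-order optimal for short-memory errors, and for long-memory errors under a class of dependent random designs. A final correction gives one data-driven rule that is first-order optimal in all these cases.

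## 1 Introduction

We consider the regression model
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
with design points in $(0,1]$ and stationary Gaussian errors. The function $f^*$ is estimated by the regressogram $\hat f_m=P_mY$ on the regular partition with $m$ cells. The right penalty for choosing $m$ depends on the memory of the errors and on the design [5, 6]. Caron Parte, Dedecker and Michel [6, Section 5.4] propose to read it from the data. They fit a pilot model with $q$ cells, and then minimize over $m$
$$\|Y-P_mY\|_n^2+\kappa\,\mathrm{Isot}\big(m\mapsto\|P_m(Y-P_qY)\|_n^2\big).\tag{1}$$
Here Isot denotes isotonic regression, and $\kappa$ is twice the constant found by the dimension jump algorithm. The evidence for this two-step procedure comes from simulations. Its output is again a model, which could serve as a new pilot. *How is the output related to the pilot, and where does the procedure go if it is repeated?*

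If the models are nested, the second step changes nothing. Its whole effect therefore comes from the way regular partitions of different sizes overlap. Our first result gives the limit of the criterion (1). It shows that one step changes the dimension by a bounded factor. For $\kappa=2$, a pilot that is much too small is multiplied by $3/2$, and under short memory a pilot that is much too large is multiplied by $3/4$. The two-step estimator thus has the oracle rate only if its pilot already has it.

Our main result is that iteration removes the dependence on the pilot. Suppose that the variance term grows like $m^\gamma$. At the pilot, the residual penalty has only a fraction
$$\theta_\gamma=1+\frac{2-2^{1-\gamma}}{3\gamma}-\frac{4\,(2^{2-\gamma}-1)}{(3-\gamma)(4-\gamma)}\tag{2}$$
of the slope of the variance term. For $2\le\kappa\le2/\theta_\gamma$ we prove a dichotomy. If $\kappa\theta_\gamma>1$, the iterates settle at $(\kappa\theta_\gamma-1)^{-1/(2+\gamma)}$ times the oracle dimension. If $\kappa\theta_\gamma<1$, they drift to the largest models. Since $\theta_1=2/3$, the optimal multiplier under short memory is 3, and this value remains nearly optimal under long memory.

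Rates of convergence under long memory are due to Hall and Hart [11] for a fixed design, and to Efromovich [8] and Yang [17] for an i.i.d. design. The long-memory risk bounds of [5, 6] require the memory exponent and hold up to constants. For kernel estimators under a fixed design, Hall, Lahiri and Polzehl [12] obtain first-order optimal bandwidths when a block length or a leave-out number is suitably chosen. Kulik and Lorek [13] study cross-validation for an i.i.d. design. The idea of iterating a bandwidth selector is classical [10], and its long-memory versions [14, 3] estimate the memory parameter of the errors. The rule of Corollary 4.2 needs only a loose upper bound on the dimension. It applies unchanged to fixed designs and to dependent random designs, where the memory parameter of the errors is not the relevant exponent.

The factor 2 comes from the slope heuristics of Birgé and Massart [4], surveyed in [1]. It is known to fail, for a different reason, for linear smoothers that are not projections [2]. We know of no earlier analysis of (1) or of its iterates.

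Section 2 gives the assumptions. Section 3 studies one step and Section 4 studies the iteration. The proofs are in the appendix.

## 2 Regressograms and the residual penalty

### 2.1 Statistical model and notation

Let $\|z\|_n^2=n^{-1}\sum_i z_i^2$, and identify a function with the vector of its values at the design points. For $1\le m\le M=M_n$, let $P_m$ be the orthogonal projection on the functions that are constant on each cell $((j-1)/m,\,j/m]$. Put
$$\Lambda(m)=\|Y-P_mY\|_n^2,\qquad a_q(m)=\|P_m(Y-P_qY)\|_n^2 .$$
Let $\mathrm{pen}_q$ be the nondecreasing least squares fit to $(a_q(m))_{1\le m\le M}$. We denote by $\hat m_\kappa(q)$ the smallest minimizer of $\Lambda+\kappa\,\mathrm{pen}_q$ on $\{1,\dots,M\}$.

Every model contains the constants, so every loss contains the term $\bar\varepsilon^{\,2}$, where $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$. As in [8, 13], we remove this common term and set
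$$\mathcal L(m)=\|f^*-\hat f_m\|_n^2-\bar\varepsilon^{\,2},\qquad \mathcal L^*=\min_{m\le M}\mathcal L(m).$$
An upper bound on $\mathcal L(m)/\mathcal L^*$ implies the same bound for the ratio of the full losses.

Throughout, $f^*$ is a fixed, nonconstant, absolutely continuous function on $[0,1]$ with a square integrable derivative. The errors form a centered stationary Gaussian sequence, independent of the design, with autocovariance $\gamma_\varepsilon$ and $\gamma_\varepsilon(0)>0$.

### 2.2 Assumptions on the design and the errors

Let $\mu_n$ be the empirical measure of the design. For a stationary design we use the coefficients of [6],
$$\rho(k)=\sup_{J\text{ interval}}\frac{|\mathrm{Cov}(\mathbf 1_{X_1\in J},\mathbf 1_{X_{k+1}\in J})|}{\mathrm{Var}(\mathbf 1_{X_1\in J})}\qquad(0/0=0).$$
We always assume one of the following two settings. Each defines a density $p$, an exponent $\gamma\in(0,1]$ and a constant $\sigma>0$.

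**(F) Fixed design.** We have $X_i=i/n$ and $p\equiv1$. Moreover
$$\mathrm{Var}(\varepsilon_1+\dots+\varepsilon_k)\sim\sigma^2k^{2-\gamma},\qquad \sum_{j=0}^k|\gamma_\varepsilon(j)|=O(k^{1-\gamma}).$$

**(R) Random design.** The design is strictly stationary, and $\mathbb P(X_1=X_k)=0$ for $k\ge2$. Its marginal law $\mu$ has a continuous positive density $p$ on $[0,1]$, and
$$\sup_{J\text{ interval},\ |J|\le1/M}|\mu_n(J)-\mu(J)|=o_{\mathbb P}(1/M).\tag{3}$$
In addition, one of the following conditions holds:

- (R1) $\sum_k|\gamma_\varepsilon(k)|<\infty$;
- (R2) $\gamma_\varepsilon$ is convex on $\mathbb N$, $\gamma_\varepsilon(k)=O(k^{-a_1})$ and $\rho(k)=O(k^{-a_2})$, with $a_1,a_2\in(0,1)$ and $a_1+a_2>1$.

In setting (R) we put $\gamma=1$ and $\sigma^2=\gamma_\varepsilon(0)$, whatever the memory of the errors.

Fractional Gaussian noise with Hurst index $H\in[1/2,1)$ satisfies (F) with $\gamma=2-2H$, and its autocovariance is convex. The condition $a_1+a_2>1$ is the polynomial form of the assumption of [6, Proposition 4.1].

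The leading bias and variance terms are
$$b(m)=\frac1{12m^2}\int_0^1\big((f^*)'\big)^2p,\qquad v(m)=\sigma^2\Big(\frac mn\Big)^\gamma,\qquad s(m)=b(m)+v(m).$$
The function $s$ is minimal at a real number $m^*$ of order $n^{\gamma/(2+\gamma)}$. With $s^*=s(m^*)$,
$$\frac{s(xm^*)}{s^*}=\mathcal E_\gamma(x):=\frac{\gamma x^{-2}+2x^\gamma}{2+\gamma}.$$
We show in Section A.1 that $\mathcal L^*/s^*\to1$ in probability. We assume that
$$M/m^*\to\infty\qquad\text{and}\qquad M/n\to0 .$$
The choice $M=\lfloor\sqrt n\rfloor$ satisfies these two conditions for every $\gamma$.

**Remark 2.1.** Let $X_i$ be a function of $Z_i$, where $(Z_i)$ is a stationary Gaussian sequence whose $n\times n$ correlation matrix has spectral radius $\varpi_n$. By [7, Theorem 1(i)], $\mathbb E\prod_ih(Z_i)\le(\mathbb E\,h(Z_1)^{\varpi_n})^{n/\varpi_n}$ for $h\ge0$. Chernoff's method then gives, for $0<\eta<1$,
$$\mathbb P\big(|\mu_n(J)-\mu(J)|>\eta\mu(J)\big)\le2\exp\big(-\eta^2n\mu(J)/(3\varpi_n)\big).$$
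A union bound over a grid of mesh $\eta/M$ shows that (3) holds if $M\log M=o(n/\varpi_n)$. Thus, with $M=\lfloor\sqrt n\rfloor$, setting (R) covers i.i.d. designs. It also covers the processes of Experiment 11 in [6], where the design and the errors both have Hurst index $0.7$.

## 3 The effect of one step

### 3.1 Nested models and calibration

The first statement is deterministic.

**Proposition 3.1.** *Replace the regular partitions by any increasing sequence of linear spaces. For $\kappa>1$, every minimizer of (1) gives the same estimator as the pilot. For $\kappa<1$, every minimizer gives the same estimator as the largest model.*

We return to regular partitions. We use the threshold form of the dimension jump [1, Section 2.5],
$$\hat\kappa(q)=\inf\{\kappa\ge0:\ \hat m_\kappa(q)\le M/2\}.$$

**Proposition 3.2.** *If a possibly random pilot $q$ satisfies $s(q)=o_{\mathbb P}(v(M))$, then $\hat\kappa(q)\to1$ in probability.*

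So, as soon as the pilot is much better than the largest model, the calibration amounts to taking $\kappa=2+o_{\mathbb P}(1)$.

### 3.2 The limiting criterion

Let $W$ be a fractional Brownian motion with $\mathrm{Var}\,W(u)=u^{2-\gamma}$. Let $R$ be the difference between $W$ and its linear interpolation at the integers. Writing $\{\cdot\}$ for the fractional part, define
$$D(h)=\int_0^1\mathbb E\big(R(u+h)-R(u)\big)^2du,\qquad N(t)=t^2D(1/t),\qquad B(t)=t^2\{1/t\}^2(1-\{1/t\})^2 .$$
The functions $N$ and $B$ measure the noise and the bias left in the residuals, as seen by a partition $t$ times finer than the pilot. For $\gamma=1$, we have $N(t)=t^2/3$ if $t\le1$ and $N(t)=t-1+1/(3t)$ if $t\ge1$.

For $x\in[0,\infty]$, put $\lambda=\gamma/(\gamma+2x^{2+\gamma})$ and $\varphi=\lambda B+(1-\lambda)N$. Let $\varphi^\uparrow$ be the derivative of the greatest convex minorant of $t\mapsto\int_0^t\varphi$ on $[0,\infty)$, and set
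$$F_x(t)=\lambda t^{-2}-(1-\lambda)t^\gamma+\kappa\,\varphi^\uparrow(t).$$
The constant $\theta_\gamma$ of (2) increases with $\gamma$, from $\theta_0:=\frac23\log2\approx0.462$ to $\theta_1=\frac23$ (Lemma A.3). Hence the range $2\le\kappa\le2/\theta_\gamma$ always contains $[2,3]$. When $\kappa\theta_\gamma>1$, we write
$$x_\kappa=(\kappa\theta_\gamma-1)^{-1/(2+\gamma)}.$$

**Theorem 3.1.** *Let $2\le\kappa\le2/\theta_\gamma$. Let $q\le M$ and $\kappa_n$ be possibly random, and assume that, in probability,*
$$q\to\infty,\qquad q/m^*\to x\in[0,\infty],\qquad M/q\to T\in[1,\infty],\qquad\kappa_n\to\kappa .$$
*Then the distance from $\hat m_{\kappa_n}(q)/q$ to the set of minimizers of $F_x$ on $(0,T]\cap\mathbb R$ tends to zero in probability. Every such minimizer $t$ has the following properties.*

1. *If $x=0$, then $t=1+1/\kappa$.*
2. *Let $\kappa\theta_\gamma>1$ and $0<x<\infty$. If $x=x_\kappa$, then $t=1$. Otherwise $xt$ lies strictly between $x$ and $x_\kappa$.*
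3. *If $\kappa\theta_\gamma>1$ and $x=\infty$, then $t<1$. If moreover $\gamma=1$, then $t=3/(2\kappa)$.*
4. *If $\kappa\theta_\gamma<1$, then $t>1$ or $t=T=1$.*

**Corollary 3.1.** *Let $\kappa_n\to\kappa\in[2,2/\theta_\gamma]$ in probability.*

1. *If $q\to\infty$ in probability, then $\mathcal L(\hat m_{\kappa_n}(q))/\mathcal L(q)$ and its inverse are bounded in probability.*
2. *Let $q$ be selected with a penalty proportional to $m^{\hat\tau}$, whose constant is twice the one given by the threshold dimension jump. If $\hat\tau\to\tau>0$ in probability and $\tau\neq\gamma$, then $q\to\infty$ and $\mathcal L(\hat m_{\kappa_n}(q))/\mathcal L^*\to\infty$ in probability.*

Item 2 concerns both types of pilot used in [6]. It applies to the linear pilot penalty under (F) with long memory. It also applies under (R) to the pilot penalty $m^{2-2\hat H}$, whenever $\hat H$ converges to a value in $(1/2,1)$.

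## 4 Iterating the procedure

### 4.1 Convergence of the iterates

Starting from a pilot $q_0$, define $q_{k+1}=\hat m_\kappa(q_k)$. Stop as soon as a value is repeated, and call this value $\hat q_\kappa$.

**Theorem 4.1.** *Let $2\le\kappa\le2/\theta_\gamma$. Let $q_0\le M$ be any possibly random pilot that tends to infinity in probability, for instance $q_0=M$.*

1. *If $\kappa\theta_\gamma>1$, then, in probability,*
$$\frac{\hat q_\kappa}{m^*}\to x_\kappa\qquad\text{and}\qquad\frac{\mathcal L(\hat q_\kappa)}{\mathcal L^*}\to\mathcal E_\gamma(x_\kappa).$$
*The last limit equals 1 if and only if $\kappa=2/\theta_\gamma$.*
2. *If $\kappa\theta_\gamma<1$, then $\hat q_\kappa/M\to1$ and $\mathcal L(\hat q_\kappa)/\mathcal L^*\to\infty$ in probability.*

*The same conclusions hold for $q_{k_n}$ whenever $k_n/\log n\to\infty$.*

### 4.2 Discussion on the multiplier

Let $\gamma_c\approx0.209$ be the unique solution of $\theta_\gamma=1/2$. It corresponds to the Hurst index $H_c=1-\gamma_c/2\approx0.895$.

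**Corollary 4.1.** *Let $q_0$ be as in Theorem 4.1.*

1. *For $\kappa=2$, the limit of $\mathcal L(\hat q_2)/\mathcal L^*$ is finite and larger than 1 if $\gamma>\gamma_c$, and it equals $7\cdot3^{-5/3}$ if $\gamma=1$. It is infinite if $\gamma<\gamma_c$, even when $q_0$ is the oracle.*
2. *For $\kappa=3$, the limit of $\mathcal L(\hat q_3)/\mathcal L^*$ is smaller than $1.03$ for every $\gamma\in(0,1]$. It equals 1 if $\gamma=1$, and in particular throughout setting (R).*

The table evaluates the formulas under (F), with $\gamma=2-2H$. Setting (R) always corresponds to the column $H=0.5$.

| $H$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $\theta_\gamma$ | 0.667 | 0.618 | 0.575 | 0.535 | 0.498 |
| optimal multiplier $2/\theta_\gamma$ | 3 | 3.24 | 3.48 | 3.74 | 4.01 |
| limiting loss ratio, $\kappa=2$ | 1.122 | 1.182 | 1.247 | 1.314 | $\infty$ |
| limiting loss ratio, $\kappa=3$ | 1 | 1.003 | 1.009 | 1.016 | 1.017 |

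The value of $x_\kappa$ has a simple interpretation. Up to a constant, the contrast behaves like $b-v$, so the ideal penalty has slope $2v'$. Since $N'(1)=\gamma\theta_\gamma$ and $B'(1)=0$, the residual penalty has slope $\kappa\theta_\gamma v'$ at the pilot. A pilot that reproduces itself therefore solves $b'+(\kappa\theta_\gamma-1)v'=0$. The dimension jump does not detect $\theta_\gamma$, because it is driven by models much larger than the pilot.

### 4.3 A fully data-driven optimal rule

The remaining loss can be removed with four values of the contrast.

1. Compute $\hat q=\hat q_3$, starting from $q_0=M$.
2. For $j=0,1$, put $U_j=-\Lambda(2^j\hat q)+5\Lambda(2^{j+1}\hat q)-4\Lambda(2^{j+2}\hat q)$.
3. Let $\hat\gamma$ be the point of $[0,1]$ nearest to $\log_2(U_1/U_0)$. Take $\hat\gamma=1$ if this is undefined or if $8\hat q>M$.
4. Select $\tilde m=\big\lceil\hat q\,(3\theta_{\hat\gamma}-1)^{1/(2+\hat\gamma)}\big\rceil$.

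**Corollary 4.2.** *Under (F) or (R), $\mathcal L(\tilde m)/\mathcal L^*\to1$ in probability. In particular,*
$$\frac{\|f^*-\hat f_{\tilde m}\|_n^2}{\min_{m\le M}\|f^*-\hat f_m\|_n^2}\to1\quad\text{in probability.}$$

**Remark 4.1.** These results are asymptotic. They concern regressograms, which is the case implemented in [6]. They cover the test function $f_1^*$ of that paper, but not $f_2^*$, whose derivative is not square integrable. They do not cover its Markov designs with ties, or calibration by the single highest jump. The iteration itself uses no calibration.

## A Proofs

We write $f=f^*$, $g_m=f-P_mf$, $\alpha=2-\gamma$, $\theta=\theta_\gamma$ and $\|\cdot\|=\|\cdot\|_n$. Expectation given the design is denoted by $\mathbb E_X$. The constants $c,C>0$ do not depend on $n$, $m$ or $q$.

Convergence in probability can be checked along subsequences. We may therefore assume that the finitely many convergences in probability that we use hold almost surely. Once Lemma A.1 is proved, we fix an outcome and the arguments are deterministic. Its estimates are uniform in $q$, which is why the pilot may depend on the data.

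### A.1 Uniform expansions

In both settings, uniformly over intervals $J$,
$$\mu_n(J)=\int_Jp+o(|J|+1/M).\tag{4}$$
So for $m\le M$, every cell has mass between $c/m$ and $C/m$. On a cell $Q$ we have $|g_m|\le\int_Q|f'|$, hence $\|g_m\|\le C\|f'\|_{L^2}/m$. Since $g_m$ is linear in $f$, it suffices by density to prove first-order expansions of the bias for $f\in C^1$ (compare [9]). For such $f$, (4) gives, uniformly in $y$ as $q\to\infty$,
$$g_q(y)=q^{-1}f'(y)\big(qy-\lceil qy\rceil+\tfrac12\big)+o(1/q).\tag{5}$$
For fixed $m$, the norm $\|g_m\|$ has a positive limit, because $f$ is continuous and nonconstant. Therefore
$$\|g_m\|^2\sim b(m)\ \text{ as }m\to\infty,\qquad c\,b(m)\le\|g_m\|^2\le C\,b(m)\ \text{ for all }m\le M.\tag{6}$$

**Lemma A.1.** *There are a vector $e$, differing from $\varepsilon$ by a constant vector, and a centered Gaussian vector $\xi$, independent of the design, with the following properties. Put $V(m)=\mathbb E_X\|P_m\xi\|^2$ and $V(m,q)=\mathbb E_X\|P_m(I-P_q)\xi\|^2$. In probability, uniformly in $m,q\le M$,*
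$$V(m)\ \text{ and }\ \|P_me\|^2\ \text{ are both equal to }\ v(m)+o(v(m)+s^*),\tag{7}$$
$$\Lambda(m)=\|e\|^2+\|g_m\|^2-v(m)+o(s(m)),\qquad\mathcal L(m)=\|g_m\|^2+v(m)+o(s(m)),\tag{8}$$
$$a_q(m)^{1/2}=\big(\|P_mg_q\|^2+V(m,q)\big)^{1/2}+o\big((s(q)+v(m))^{1/2}\big).\tag{9}$$

*Proof. Step 1: splitting the errors.* Let $L=\lceil n^{1/20}\rceil$. Under (F) or (R1), take $e=\xi=\varepsilon$.

Under (R2), let $\gamma_\zeta(k)=\gamma_\varepsilon(k)$ for $k\ge L$, and
$$\gamma_\zeta(k)=\gamma_\varepsilon(L)+(L-k)\big(\gamma_\varepsilon(L)-\gamma_\varepsilon(L+1)\big)\quad\text{for }0\le k<L.$$
Put $\gamma_\xi=\gamma_\varepsilon-\gamma_\zeta$. Both sequences are convex and tend to zero, so they are autocovariances by Pólya's criterion. On an enlarged probability space we can write $\varepsilon=\xi+\zeta$, where $\xi$ and $\zeta$ are Gaussian with these autocovariances, and $\xi$, $\zeta$ and the design are independent.

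We have $0\le\gamma_\xi\le\gamma_\varepsilon$, and $\gamma_\xi(k)=0$ for $k\ge L$. Convexity gives $\gamma_\zeta(0)\le2\gamma_\varepsilon(\lfloor L/2\rfloor)$. Hence $\gamma_\zeta(k)\le C(k\vee L)^{-a_1}$ and $\gamma_\xi(0)\to\sigma^2$. We set $\zeta^\circ=\zeta-\bar\zeta$ and $e=\xi+\zeta^\circ$.

*Step 2: $\zeta^\circ$ is negligible.* Let $Z(y)=n^{-1}\sum_i\zeta_i^\circ\mathbf 1_{X_i\le y}$. The increment of $Z$ over an interval $J$ is
$$n^{-1}\sum_i\zeta_i\big(\mathbf 1_{X_i\in J}-\mu(J)\big)-\bar\zeta\,\big(\mu_n(J)-\mu(J)\big).$$
By independence, its second moment is at most
$$C|J|\Big(n^{-1}\sum_{k\ge0}\gamma_\zeta(k)\rho(k)+n^{-a_1-a_2}\Big)\le\frac{\eta_n|J|}n,\qquad\eta_n=C'L^{1-a_1-a_2}.$$
We use the Rademacher–Menshov inequality in the following form [16]. If $y_0<\dots<y_K$ and $\mathbb E(Z(y_j)-Z(y_i))^2\le A(y_j-y_i)$ for all $i<j$, then
$$\mathbb E\max_j(Z(y_j)-Z(y_0))^2\le A(y_K-y_0)\log_2^2(4K).$$

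Let $\mathcal G=\{j/m:0\le j\le m\le M\}$. Let $\omega_j(m)$ be the oscillation of $Z$ on $\mathcal G\cap[(j-1)/m,j/m]$, and put $\Omega=\max_m\sum_j\omega_j(m)^2$. If $2^k\le m<2^{k+1}$, each cell lies in some interval $[l2^{-k},(l+2)2^{-k}]$, and each such interval contains at most four cells. Apply the inequality on these intervals and sum over $l$ and $k$. This gives $\mathbb E\Omega\le C\eta_n(\log n)^3/n=o(1/n)$.

Let $y^-$ be the largest point of $\mathcal G$ not exceeding $y$, and put $\Omega'=\int_0^1(Z(y)-Z(y^-))^2dy$. Then $\mathbb E\Omega'\le\eta_n/(nM)$. We obtain, uniformly in $m$ and in probability,
$$\|P_m\zeta^\circ\|^2\le Cm\Omega=o(v(m)),\qquad|\langle g_m,\zeta^\circ\rangle|\le\|f'\|_{L^2}\big(2\sqrt{\Omega/m}+\sqrt{\Omega'}\big)=o(s(m)).\tag{10}$$
The second bound follows from an integration by parts on each cell, together with $(nm)^{-1/2}\le C\sqrt{b(m)v(m)}$.

*Step 3: concentration of $\xi$.* Let $\varrho_n$ be the spectral radius of the covariance matrix of $\xi$. It is $O(n^{1-\gamma})$ under (F) and $O(L)$ under (R). Since $s^*$ is of order $n^{-2\gamma/(2+\gamma)}$, we have $\varrho_n(\log n)/n=o(s^*)$.

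Given the design, let $\Pi$ be a contraction and $g$ a vector. Then $\|g+\Pi\xi\|$ is a $\sqrt{\varrho_n/n}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound give
$$\|g+\Pi\xi\|=\big(\|g\|^2+\mathbb E_X\|\Pi\xi\|^2\big)^{1/2}+o(\sqrt{s^*}),\tag{11}$$
simultaneously for the $O(n^2)$ pairs $(g,\Pi)=(0,P_m)$ and $(P_mg_q,\,P_m(I-P_q))$. In the same way, $|\langle g_m,\xi\rangle|=o(\|g_m\|\sqrt{s^*})$ uniformly in $m$, and $\bar\xi^{\,2}=o(s^*)$.

*Step 4: the variance term.* Under (F), $V(m)\sim v(m)$ uniformly, because each cell contains $n/m+O(1)$ consecutive observations and $n/M\to\infty$. Under (R), put
$$\Delta(h)=n^{-1}\sum_{i\ne j}|\gamma_\xi(i-j)|\,\mathbf 1_{|X_i-X_j|\le h}\le CL .$$
Then $\mathbb E\Delta(n^{-1/5})\to0$. Indeed, each fixed lag contributes $o(1)$, since there are no ties. Under (R1), dominated convergence concludes. Under (R2), two shifted partitions of mesh $2h$ show that $\mathbb P(|X_1-X_{k+1}|\le h)\le C(h+\rho(k))$. We then use $Ln^{-1/5}\to0$ and $\sum_k\gamma_\varepsilon(k)\rho(k)<\infty$.

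Let $\Pi$ be a matrix depending on the design, with entries $O(q/n)$ that vanish when $|X_i-X_j|>C/q$. Under (R),
$$\mathbb E_X\langle\xi,\Pi\xi\rangle=\gamma_\xi(0)\frac{\mathrm{tr}\,\Pi}n+O\Big(\frac qn\Delta(C/q)\Big)=\sigma^2\frac{\mathrm{tr}\,\Pi}n+o(v(q)+s^*).\tag{12}$$
For $q\ge n^{1/4}$ this follows from $\Delta(n^{-1/5})\to0$. For $q<n^{1/4}$ it follows from $qL/n=O(n^{-7/10})=o(s^*)$. Taking $\Pi=P_q$ gives the estimate of $V$ in (7).

The rest of (7), as well as (8) and (9), follows from Steps 2 and 3 and the identities
$$\Lambda(m)=\|e\|^2+\|g_m\|^2+2\langle g_m,e\rangle-\|P_me\|^2,\qquad\mathcal L(m)=\|g_m\|^2+\|P_me\|^2-\bar\xi^{\,2},$$
$$P_m(Y-P_qY)=P_mg_q+P_m(I-P_q)e.\qquad\square$$

By (6) and (8), $\mathcal L(m)/s(m)$ is bounded above and below, and tends to 1 when $m\to\infty$. In particular $\mathcal L^*\sim s^*$.

### A.2 The residual penalty on average

The value $a_q(m)$ depends on the arithmetic of $m$ and $q$. For example, it vanishes when $m$ divides $q$. Isotonic regression depends only on cumulative sums, and these do have a limit.

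**Lemma A.2.** *Let $q\to\infty$ with $q\le M$.*

1. *For each $K$, uniformly in $t\le K\wedge(M/q)$,*
$$\frac1q\sum_{m\le tq}a_q(m)=\int_0^t\big(b(q)B+v(q)N\big)+o(s(q)).$$
2. *For each $\eta>0$ there is $K$ such that, for large $n$ and $Kq\le m\le M$, both $a_q(m)$ and $\mathrm{pen}_q(m)$ are at least $(1-\eta)(b(q)+v(m))$.*

*Proof.* 1. We have $a_q(m)\le C(s(q)+v(m))$, so it suffices to treat the range $\eta q\le m\le Kq$ for fixed $\eta>0$. Put $h=q/m$ and $y_j=j/m$.

For the bias we may assume $f\in C^1$. Let $S(u)=-\{u\}(1-\{u\})/2$, a primitive of $\{u\}-1/2$. By (4) and (5),
$$\|P_mg_q\|^2=\frac1{q^2h^2}\cdot\frac1m\sum_{j=0}^{m-1}p(y_j)f'(y_j)^2\big(S(qy_j+h)-S(qy_j)\big)^2+o(b(q)).\tag{13}$$

For the noise under (R), apply (12) to $\Pi=(I-P_q)P_m(I-P_q)$. Its entries have the required form because $P_m$ and $P_q$ are doubly stochastic with entries $O(q/n)$. Up to an error $o(s(q))$ in $V(m,q)$, we may thus replace $\xi$ by white noise of variance $\sigma^2$.

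In both settings, $\nu(J)=n^{-1}\sum_i\xi_i\mathbf 1_{X_i\in J}$ then satisfies
$$\mathbb E_X\,\nu(J)^2=\sigma^2n^{-\gamma}\big(p(y)|J|^\alpha+o(q^{-\alpha})\big),$$
uniformly over $y$ and over intervals $J\subset[y-C/q,\,y+C/q]$. By polarization, the covariances of these variables are, after rescaling, asymptotically those of the increments of $W$. The contribution of a cell $Q$ to $V(m,q)$ is
$$\frac1{\mu_n(Q)}\,\mathbb E_X\Big(\nu(Q)-\sum_{Q'}\frac{\mu_n(Q\cap Q')}{\mu_n(Q')}\,\nu(Q')\Big)^2 .$$
The sum runs over a bounded number of pilot cells $Q'$, and the weights equal $q|Q\cap Q'|+o(1)$. Hence
$$V(m,q)=\frac{v(q)}{h^2}\cdot\frac1m\sum_{j=0}^{m-1}\mathbb E\big(R(qy_j+h)-R(qy_j)\big)^2+o(s(q)).\tag{14}$$

We now average over $m$. For integers $(k,l)\ne(0,0)$,
$$\frac1m\sum_{j=0}^{m-1}\exp\big(2\pi\mathrm i(k+lq)y_j\big)=\mathbf 1\{m\text{ divides }k+lq\}.$$
For large $q$, the integer $k+lq$ is nonzero and has at most $(|l|+1)/\eta$ divisors $m\ge\eta q$. By Weyl's criterion, the points $(m/q,\ y_j,\ qy_j\bmod1)$, with weights $1/(qm)$, become equidistributed for Lebesgue measure.

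The summands of (13) and (14) are continuous functions of these three coordinates. Moreover, the Fourier series of $S$ gives
$$\int_0^1(S(u+h)-S(u))^2du=\frac1{2\pi^4}\sum_{k\ge1}\frac{\sin^2(\pi kh)}{k^4}=\frac{\{h\}^2(1-\{h\})^2}{12}.$$
With (9), this proves the expansion. It is uniform in $t$ by monotonicity.

2. Let $m\ge Kq$ with $K\ge1$. The function $(I-P_m)P_qf$ vanishes outside the cells that contain a point $l/q$. The jump of $P_qf$ at $l/q$ is at most $\int_{(l-1)/q}^{(l+1)/q}|f'|$. Thus $\|(I-P_m)g_q\|^2\le C/(mq)$, and
$$\|P_mg_q\|^2\ge b(q)\big(1-C/K-o(1)\big).$$
Also $V(m,q)^{1/2}\ge V(m)^{1/2}-V(q)^{1/2}$ and $v(q)\le K^{-\gamma}v(m)$. The bound on $a_q(m)$ now follows from (7) and (9). The bound on $\mathrm{pen}_q(m)$ follows because $\mathrm{pen}_q(m)\ge\min_{m'\ge m}a_q(m')$ and $v$ is increasing. $\square$

### A.3 The functions $N$ and $B$

Define
$$\vartheta(t)=\frac{N'(t)}{\gamma t^{\gamma-1}},\qquad\beta(t)=\frac{t^3B'(t)}2 .$$

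**Lemma A.3.** *The functions $N$ and $B$ are $C^1$ on $(0,\infty)$ and are $O(t^2)$ at zero. Moreover:*

- *(a) $\vartheta(1)=\theta_\gamma$, and $\theta_\gamma$ increases strictly on $(0,1]$ from $\frac23\log2>0.46$ to $\frac23$.*
- *(b) $\vartheta(t)\le\theta\sqrt t$ for $t\le1$, and $\vartheta(t)>\theta$ for $t>1$.*
- *(c) $N(1)-N(t)\ge\gamma(1-t)/10$ for $t\le1$.*
- *(d) For $t\ge1$, $B(t)=(1-1/t)^2$ and $\beta(t)=t-1$. For $t\le1$, $B(t)\le\min\{0.03,(1-t)/8\}$ and $\beta(t)\le1/32$. On $[1/\sqrt2,1]$, $\beta\le0$.*

*Proof.* Let $r(u)=\frac12(|u+1|^\alpha-2|u|^\alpha+|u-1|^\alpha)$, and let $\bar r$ be its linear interpolation at the integers. The derivative of $W-R$ at $u$ is $W(\lfloor u\rfloor+1)-W(\lfloor u\rfloor)$. After averaging over a uniform shift, the increment of $W-R$ over a window of length $h$ has variance $\iint_{[0,h]^2}\bar r(u-u')\,du\,du'$. Its covariance with the increment of $W$ is $\iint_{[0,h]^2}r(u-u')\,du\,du'$. Therefore
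$$D(h)=h^\alpha-2\int_0^h(h-u)(2r-\bar r)(u)\,du.\tag{15}$$
So $D$ is $C^2$ on $(0,\infty)$. It is bounded, because $\mathbb ER(u)^2$ is continuous and periodic. This gives the first assertion for $N$, and it is clear for $B$.

Put $\Gamma(h)=2D(h)-hD'(h)$, so that $\gamma\,\vartheta(1/h)=h^{-\alpha}\Gamma(h)$. We also use the notation
$$y=1-\gamma,\qquad d=\frac{2-2^{1-\gamma}}\gamma,\qquad\chi=\frac{4(2^\alpha-1)}{(\alpha+1)(\alpha+2)},\qquad c_k=\binom\alpha{2k}\ge0 .$$

*Proof of (a).* We have $r(1)=1-\gamma d$, $\int_0^1r=\chi(\alpha+2)/4$ and $\int_0^1(1-u)r(u)\,du=\chi/2$. By (15),
$$D(1)=2-2\chi-\gamma d/3,\qquad D'(1)=(\alpha+2)(1-\chi)-\gamma d .$$
Hence $\Gamma(1)=\gamma(1+d/3-\chi)=\gamma\theta$.

Since $d=2\int_0^{\log2}\exp(-\gamma u)\,du$, the derivative of $d/3$ in $\gamma$ is at least $-(\log2)^2/3>-0.161$. For $\alpha\in[1,2]$,
$$\frac{\partial_\alpha\chi}\chi=\frac{\log2}{1-2^{-\alpha}}-\frac1{\alpha+1}-\frac1{\alpha+2}\ge\frac{\log2}2+\frac{2-\alpha^2}{\alpha(\alpha+1)(\alpha+2)}\ge\frac{\log2}2-\frac1{12}.$$
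As $\chi=2/3$ at $\alpha=1$, this gives $\partial_\alpha\chi>0.175$. So $\theta_\gamma$ is strictly increasing. Its endpoint values follow from (2).

*Two numerical bounds.* The power series of $d=(2-2^y)/(1-y)$ in $y$ has positive coefficients. The first three are $1$, $0.306\ldots$ and $0.066\ldots$, so $d\ge1+0.3y+0.07y^2$. Let
$$\delta=r(1)-c_1=\gamma(1+y/2-d)\le\gamma(0.2y-0.07y^2).$$
Since $0.8y-0.28y^2\le0.46(y+\frac12)$ for all $y$, we get
$$\delta\le0.13\gamma,\qquad4\delta\le(\alpha-\tfrac12)\,\Gamma(1).\tag{16}$$
Next, $D(1)/\gamma=2(8d-6-y)/((2+y)(3+y))-d/3$, which is increasing in $d$. Hence
$$\frac{D(1)}\gamma\ge\frac{4+2.8y+1.12y^2}{6+5y+y^2}-\frac{1.37}3\ge0.64-0.46=0.18 .\tag{17}$$

*Proof of (b) for $t\le1$, and of (c).* On $[1,\infty)$ we have $r(u)=\sum_{k\ge1}c_ku^{\alpha-2k}$. This function is convex, so $\bar r\ge r$ there. Also $\delta=\sum_{k\ge2}c_k$. Thus, for $h\ge1$,
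$$D''(h)=2c_1h^{\alpha-2}-4r(h)+2\bar r(h)\ge-2\sum_{k\ge2}c_kh^{\alpha-2k}\ge-2\delta h^{-2}.$$
Because $D$ is bounded, $\liminf_{h\to\infty}D'(h)\le0$. Integrating, we get $D'(h)\le2\delta/h$, and then $\Gamma'(h)=D'(h)-hD''(h)\le4\delta/h$. By (16),
$$\Gamma(h)\le\Gamma(1)\big(1+(\alpha-\tfrac12)\log h\big)\le\Gamma(1)\,h^{\alpha-1/2}.$$
This is the inequality $\vartheta(t)\le\theta\sqrt t$. Moreover $D(h)\le D(1)+2\delta(h-1)$, so by (16) and (17),
$$N(1)-N(t)\ge(1-t)\big((1+t)D(1)-2\delta t\big)\ge\gamma(1-t)(0.18-0.08t).$$
This proves (c).

*Proof of (b) for $t>1$.* On $[0,1]$ we have $(2r-\bar r)(u)=1+\gamma du-2u^\alpha+2\sum_{k\ge1}c_ku^{2k}$. Put $w(a)=2a/((a+1)(a+2))$. For $h\le1$, (15) gives
$$\Theta(h):=\vartheta(1/h)=1+\frac d3h^{1+\gamma}-\frac2\gamma w(\alpha)h^2+\frac2\gamma\sum_{k\ge1}c_kw(2k)h^{2k+\gamma}.$$
So $\Theta'(h)/h$ is a constant plus a nonnegative combination of powers of $h$. It is therefore convex in $\log h$, and $\{\Theta'<0\}\cap(0,1)$ is an interval. By (16), $\gamma\Theta'(1)=\Gamma'(1)-\alpha\Gamma(1)<0$, so this interval has the form $(h_0,1)$. On it, $\Theta>\Theta(1)=\theta$. On $(0,h_0]$, $\Theta\ge\Theta(0+)=1>\theta$.

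*Proof of (d).* The case $t\ge1$ is immediate. On $[1/2,1]$,
$$B(t)=(3-2t-1/t)^2\le(3-2\sqrt2)^2<0.03,\qquad\beta(t)=(1-t)(2t-1)(1-2t^2).$$
The ratio $B(t)/(1-t)$ is the product of $(1-t)(2t-1)\le1/8$ and $(2t-1)/t^2\le1$. The function $\beta$ is nonpositive for $t\ge1/\sqrt2$. For $1/2\le t\le1/\sqrt2$ it is at most $(1/\sqrt2-1/2)^2/\sqrt2<1/32$.

For $t\le1/2$, put $u=\{1/t\}$. Then $B(t)\le1/64$ and
$$\beta(t)=t^4u^2(1-u)^2-t^3u(1-u)(1-2u)\le\tfrac1{256}+\tfrac1{80}<\tfrac1{32}.\qquad\square$$

### A.4 Proof of Propositions 3.1 and 3.2

For nested spaces, $a_q(m)=(\Lambda(q)-\Lambda(m))_+$. This sequence is nondecreasing, so it equals $\mathrm{pen}_q$. The criterion at $m$ minus the criterion at $q$ is
$$(\Lambda(m)-\Lambda(q))_++(\kappa-1)(\Lambda(q)-\Lambda(m))_+ .$$
Two nested spaces with the same contrast give the same estimator. Proposition 3.1 follows.

For Proposition 3.2, note that
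$$\big|a_q(m)^{1/2}-\|P_me\|\big|\le\|g_q\|+\|P_qe\|=o\big(v(M)^{1/2}\big).$$
By (7), $\max_m|a_q(m)-v(m)|=o(v(M))$. Isotonic regression is a contraction for the maximum norm and fixes $v$, so the same holds for $\mathrm{pen}_q$. By (6) and (8),
$$\Lambda(m)+\kappa\,\mathrm{pen}_q(m)-\|e\|^2\ge(\kappa-1)v(m)-o(v(M))$$
for all $m$, with equality up to $o(v(M))$ at $m=q$ and at $m=M$. Hence $\hat m_\kappa(q)/M$ tends to 1 if $\kappa<1$, and to 0 if $\kappa>1$. Since $\hat m_\kappa(q)$ is nonincreasing in $\kappa$, the result follows. $\square$

### A.5 Proof of Theorem 3.1

We prove a statement that is used again below. *For the fixed outcome, along any subsequence and for any pilots satisfying the hypotheses, $\hat m_{\kappa_n}(q)/q$ stays in a compact subset of $(0,\infty)$, and its limit points minimize $F=F_x$ on $(0,T]$.* Note that $b(q)/s(q)\to\lambda$, and that $T<\infty$ forces $\lambda=0$.

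*Step 1: the convex minorant.* Let $\Phi(t)=\int_0^t\varphi$, and let $\check\Phi$ be its greatest convex minorant. Call $t$ a contact point if $\Phi(t)=\check\Phi(t)$.

By Lemma A.3, $\varphi$ is strictly increasing on $[1,\infty)$. Since $B(1.22)>0.03$, we also have $\varphi(t)=\max_{[0,t]}\varphi$ for $t\ge1.22$. The tangent to $\Phi$ at such a $t$ lies below $\Phi$, so every $t\ge1.22$ is a contact point. If $\lambda=0$, the same holds for every $t\ge1$.

The function $\varphi^\uparrow$ is continuous. It equals $\varphi$ at contact points, and it is constant on each interval between consecutive contact points. In particular, for $t<t'$,
$$\varphi^\uparrow(t)\le\max_{[0,t]}\varphi,\qquad\varphi^\uparrow(t')-\varphi^\uparrow(t)\le\int_t^{t'}(\varphi')_+ .\tag{18}$$

*Step 2: convergence of the penalty.* Let $\Phi_n(t)=\int_0^ta_q(\lceil uq\rceil)\,du/s(q)$ on $[0,M/q]$. The left derivative at $m/q$ of its greatest convex minorant $\check\Phi_n$ is $\mathrm{pen}_q(m)/s(q)$ [15, Chapter 1]. By Lemma A.2(1), $\Phi_n-\Phi\to0$ uniformly on bounded sets.

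Fix $t<T$. Bounding $\check\Phi_n(t)$ by the chord of $\Phi_n$ between the contact points surrounding $t$, truncated at $M/q$, gives $\limsup\check\Phi_n(t)\le\check\Phi(t)$.

Conversely, the tangent to $\check\Phi$ at $t$ lies below $\Phi$. Its slope is finite, and it is smaller than 1 if $\lambda=1$. By Lemma A.2(2), there is $K$ such that the slope of $\Phi_n$ exceeds it beyond $K$. So this tangent, lowered by $o(1)$, lies below $\Phi_n$ on all of $[0,M/q]$.

Thus $\check\Phi_n\to\check\Phi$ on $(0,T)$. These functions are convex and the limit is $C^1$, so the derivatives converge locally uniformly.

*Step 3: convergence of the minimizers.* Put
$$\mathcal C_n(m)=\big(\Lambda(m)-\|e\|^2+\kappa_n\,\mathrm{pen}_q(m)\big)/s(q).$$
If $m/q\to t\in(0,T)$, then $\mathcal C_n(m)\to F(t)$ by (6), (8) and Step 2. If $m/q\to T<\infty$, then $\liminf\mathcal C_n(m)\ge F(T)$ by monotonicity of the penalty. It remains to exclude the two extremes.

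- Suppose $m/q\to\infty$. By Lemma A.2(2), $\mathcal C_n(m)\to\infty$ if $\lambda<1$, and $\liminf\mathcal C_n(m)\ge\kappa$ if $\lambda=1$. In the latter case, (18) gives $F(1)\le1+0.03\kappa<\kappa$.
- Suppose $m/q\to0$. We have $s(q)\,\mathcal C_n(m)\ge c\,b(m)-2v(m)$. So $\mathcal C_n(m)\to\infty$ if $\lambda>0$, and $\liminf\mathcal C_n(m)\ge0$ if $\lambda=0$. In the latter case, $F(t)\le-t^\gamma+Ct^2<0$ for small $t$.

This proves the statement in italics.

*Step 4: first-order conditions.* Let $G(t)$ be $t^3$ times the derivative of $\lambda t^{-2}-(1-\lambda)t^\gamma+\kappa\varphi(t)$, that is,
$$G(t)=(1-\lambda)\gamma t^{2+\gamma}\big(\kappa\vartheta(t)-1\big)-2\lambda\big(1-\kappa\beta(t)\big).$$
Let $t$ be a minimizer of $F$. The function $\lambda t^{-2}-(1-\lambda)t^\gamma$ has a negative derivative. If $t<T$, comparing $t$ with points to its right and using (18) gives $\varphi'(t)>0$, and then
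$$G(t)\ge0.\tag{19}$$
To the left of $t$ there are two possibilities.

- (i) The point $t$ is a limit from the left of contact points. Comparing with these points gives $G(t)\le0$.
- (ii) We have $t\in(t',t'']$ for two consecutive contact points $t'<t''$. Since $F$ is strictly decreasing on $[t',t'']$, we get $t=t''$. Then $\varphi(t')=\varphi(t)$, which forces $t'<1$.

Finally, $\kappa\le2/\theta<4.35$, so $1-\kappa\beta>0$ on $(0,1]$.

*Step 5: Items 1, 3 and 4.* If $\lambda=1$, then (19) means $t\ge1+1/\kappa>1.22$. So (i) holds, $G(t)=0$, and $t=1+1/\kappa$. This is Item 1.

Let $\lambda=0$ and $\kappa\theta>1$, and suppose $t\ge1$. Lemma A.3(c) excludes (ii), and Lemma A.3(b) gives $G(t)>0$, which contradicts (i). Hence $t<1$. For $\gamma=1$ we have $F(t)=-t+\kappa t^2/3$ on $(0,1]$, so $t=3/(2\kappa)$. This is Item 3.

If $\kappa\theta<1$, then $G<0$ on $(0,1]$, and (19) gives Item 4.

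*Step 6: Item 2.* Put $c_0=\kappa\theta-1\in(0,1]$, so that $x_\kappa^{2+\gamma}=1/c_0\ge1$. Here $T=\infty$ and
$$\frac{G(t)}{2\lambda}=(xt)^{2+\gamma}\big(\kappa\vartheta(t)-1\big)-\big(1-\kappa\beta(t)\big).$$

*Suppose $t<1$.* Then $\vartheta(t)+c_0\beta(t)<\theta$. For $t\ge1/\sqrt2$, this holds because $\beta(t)\le0$. For $t<1/\sqrt2$, it holds because $\theta-\vartheta(t)\ge0.46(1-2^{-1/4})>1/32$. Equivalently, $\kappa\vartheta(t)-1<c_0(1-\kappa\beta(t))$. With (19), this gives $c_0(xt)^{2+\gamma}>1$. Thus $x_\kappa<xt<x$.

*Suppose $t\ge1$ and (i) holds.* Then $G(t)=0$. If $t=1$, this says $x=x_\kappa$. If $t>1$, then $\kappa\vartheta(t)-1>c_0$ and $1-\kappa\beta(t)<1$. Thus $x<xt<x_\kappa$.

*Suppose $t\ge1$ and (ii) holds.* With $z=x^{-2-\gamma}$, the equality $\varphi(t')=\varphi(t)$ reads
$$N(t)-N(t')=\tfrac12\gamma z\,\big(B(t')-B(t)\big).$$
The left side is positive, so $B(t)<B(t')\le0.03$ and $t<1.22$. By Lemma A.3, $N(t)-N(1)\ge\gamma\theta\log t$ and $N(1)-N(t')\ge0.8\gamma B(t')$. Therefore
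$$0\le\theta\log t\le(z/2-0.8)\,B(t').$$
It follows that $z\ge1.6$ and $\log t\le(z-1.6)/30$. If $z\ge2$, then $t^{2+\gamma}<1.22^3<z$. If $z<2$, then $t^{2+\gamma}\le\exp(0.04)<z$. In both cases $xt<1\le x_\kappa$. The value $t=1$ is impossible, since (19) would then give $x\ge x_\kappa$. Thus again $x<xt<x_\kappa$.

In summary, $t<1$ implies $x_\kappa<xt<x$, $t=1$ implies $x=x_\kappa$, and $t>1$ implies $x<xt<x_\kappa$. Item 2 follows. $\square$

### A.6 Proof of Corollary 3.1

Every subsequence has a further subsequence along which $q/m^*$ and $M/q$ converge in $[0,\infty]$. By Section A.5, $\hat m_{\kappa_n}(q)/q$ is then bounded above and below. Item 1 follows because $\mathcal L$ is of the order of $s$.

For Item 2, write the pilot penalty as $K\,v(M)(m/M)^{\hat\tau}$, and put $u=m/M$. Subtract $\|e\|^2$ from the pilot criterion and divide by $v(M)$. By (6) and (8), the result is at least $Ku^\tau-u^\gamma-o(1)$, with equality up to $o(1)$ when $u$ is bounded away from zero.

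If $\tau>\gamma$, the selected $u$ tends to $\min\{1,(\gamma/(\tau K))^{1/(\tau-\gamma)}\}$. The threshold constant tends to the value of $K$ for which this equals $1/2$. Hence $q/M\to2^{-1-1/(\tau-\gamma)}$, and $q/m^*\to\infty$.

If $\tau<\gamma$, the selected $u$ tends to 1 for $K<1$ and to 0 for $K>1$. The pilot therefore uses $K=2+o(1)$. Since $v(m)\le v(M)(m/M)^{\hat\tau}$, its criterion minus $\|e\|^2$ is uniformly of the order of $b(m)+v(M)(m/M)^{\hat\tau}$. So $q$ is of the order of the point $m_0$ where these two terms are equal. This point tends to infinity and satisfies
$$(m_0/m^*)^{2+\hat\tau}=\tfrac\gamma2\,(m^*/M)^{\gamma-\hat\tau}\to0 .$$

In both cases $\mathcal L(q)/\mathcal L^*\to\infty$, and Item 1 concludes. $\square$

### A.7 Proof of Theorem 4.1

Assume $\kappa\theta>1$ and fix $\eta>0$. For a pilot $q$, put
$$u=\log\frac q{x_\kappa m^*},\qquad u'=\log\frac{\hat m_\kappa(q)}{x_\kappa m^*}.$$
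We claim that there are $\eta'>0$ and $\ell$ such that, for all large $n$ and all $q\in[\ell,M]$:

- if $|u|\ge\eta$, then $u'$ has the sign of $u$ and $|u'|\le|u|-\eta'$;
- if $|u|<\eta$, then $|u'|\le2\eta$.

Otherwise there would be counterexamples with $n\to\infty$, $q\to\infty$ and $\eta'\to0$. By Section A.5, we could extract limits $x$ of $q/m^*$, $T$ of $M/q$, and $t\in(0,\infty)$ of $\hat m_\kappa(q)/q$, with $t$ a minimizer of $F_x$. This would contradict one of Items 1–3 of Theorem 3.1.

For large $n$ we have $q_0\ge\ell$, and the claim shows that all iterates remain in $[\ell,M]$. Initially $|u|\le\log n+C$. After at most $1+(\log n+C)/\eta'$ steps, the iterates have entered the set $\{|u|\le2\eta\}$, which they never leave. The first repeated value recurs infinitely often, so it belongs to this set. So does $q_{k_n}$. Since $\eta$ is arbitrary, $\hat q_\kappa/m^*\to x_\kappa$. The limit of the loss follows from $\mathcal L(m)\sim s(m)$ and $\mathcal L^*\sim s^*$. Finally, $\mathcal E_\gamma(x)=1$ only for $x=1$.

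Assume now $\kappa\theta<1$. The same argument, using Item 4 of Theorem 3.1, gives $\eta'$ and $\ell$ such that, for large $n$:

- if $\ell\le q\le(1-\eta)M$, then $\hat m_\kappa(q)\ge(1+\eta')q$;
- if $q>(1-\eta)M$, then $\hat m_\kappa(q)\ge(1-2\eta)M$.

After $O(\log n)$ steps the iterates stay above $(1-2\eta)M$. Since $s(M)/s^*\to\infty$, Item 2 follows. $\square$

### A.8 Proof of Corollaries 4.1 and 4.2

In Corollary 4.1, only the bound $1.03$ needs a proof. Put $a=\gamma/(2+\gamma)\le1/3$ and $l=-\log(3\theta_\gamma-1)\ge0$. If $Z$ is a Bernoulli variable with mean $a$, then $\mathcal E_\gamma(x_3)=\mathbb E\exp(-l(Z-a))$. Tilting by a negative exponent reduces the variance of $Z$, so
$$\log\mathcal E_\gamma(x_3)\le a(1-a)\,l^2/2 .$$
The factor $a(1-a)$ increases with $\gamma$, and $l$ decreases. At $\gamma=0,\ 0.1,\ 0.2,\ 0.3,\ 0.4$, the values of $\theta_\gamma$ exceed $0.462,\ 0.480,\ 0.498,\ 0.516,\ 0.535$. These points cut $[0,1]$ into five intervals. On each, evaluate $a$ at the right end and $l$ at the left end. The five bounds are below $0.029<\log1.03$.

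For Corollary 4.2, Theorem 4.1 gives $\hat q/m^*\to x_3$, so $8\hat q\le M$ for large $n$. The combination defining $U_j$ cancels constants and the function $m\mapsto m^{-2}$. By (6) and (8),
$$U_j=2^{j\gamma}(2^\gamma-1)(2^{\gamma+2}-1)\,v(\hat q)+o(s^*).$$
Since $v(\hat q)$ is of order $s^*$, we get $\hat\gamma\to\gamma$. Hence $\tilde m/m^*\to1$ and $\mathcal L(\tilde m)/\mathcal L^*\to1$. Adding $\bar\varepsilon^{\,2}$ to the numerator and the denominator only brings this ratio closer to 1. $\square$
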